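# A short proof of the expansion for Extended Cross-Validation in local polynomial fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Gijbels select the bandwidth of a local polynomial fit with the help of a statistic called Extended Cross-Validation. Their main theorem expands its conditional expectation when the error variance is locally constant, $h\to0$ and $nh\to\infty$. We derive this expansion from one exact identity and one weak law of large numbers. The Taylor remainder is never approximated, and no rate of convergence is needed. At the point of interest we require a continuous, positive design density and $p+1$ derivatives of the regression function, where $p$ is the order of the fit. The kernel is nonnegative, and the moments occurring in the expansion are finite. For kernels of unbounded support we add a tail condition, which cannot simply be omitted.

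*Key words and phrases:* Bandwidth selection, Extended Cross-Validation, locally weighted regression, residual squares criterion.

## 1 Introduction

### 1.1 Objectives

The quality of a local polynomial fit depends on its bandwidth. The selection rule of Fan and Gijbels (1993) starts from a weighted residual sum of squares, multiplied by a penalty for variance. Their Theorem 1 shows that the conditional expectation of this product balances a squared bias against a variance, as the Mean Squared Error does. The statistic reappears in Fan and Gijbels (1995, 1996) as the *residual squares criterion*. The purpose of this note is to give a simpler proof of that theorem.

The original proof, in Section 6 of the 1993 report, is a chain of approximations. It expands the weighted design moments with a rate, and from these two matrices and the variance of the estimator. It then replaces the Taylor remainder by its leading term, carries the error through a quadratic form, and expands the normalizing trace. We know of no proof that follows a different route.

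Two observations remove this chain. First, the Taylor remainder is *exactly* $b(x)(x-x_0)^{p+1}$, with $b$ continuous at $x_0$. If $b$ is kept inside the kernel averages, the factor $h^{2p+2}$ comes out of the residual sum of squares without error. Its coefficient is a rational function of averages, so only their limits matter. Secondly, all these limits come from a single dominated convergence argument for characteristic functions. No variance has to be computed, and the kernel need not be bounded.

The ingredients are classical. The separation of the expected residual sum of squares into noise and lack of fit is also the starting point of Fan and Gijbels (1993, formula (6.4)). The matrix treatment of local polynomials follows Ruppert and Wand (1994). Huang and Chen (2008) use exact least squares identities for local sums of squares. Dony, Einmahl and Mason (2006, Section 4) prove consistency by viewing the estimator as a smooth function of kernel averages. Our lemma combines Bochner's lemma, as in Parzen (1962, Theorem 1A), with the usual Fourier proof of Khinchin's weak law; see Feller (1971). What we contribute is the arrangement of the argument.

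Notation is fixed below. Section 2 states the theorem and discusses its conditions. The complete proof is in Section 3.

### 1.2 Local polynomial fitting

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where

$$Y=m(X)+\sigma(X)\varepsilon,\qquad E\varepsilon=0,\qquad \mathrm{Var}(\varepsilon)=1,$$

and $\varepsilon$ is independent of $X$. Write $f$ for the density of $X$ and $\mathbb X=(X_1,\dots,X_n)$ for the design. Fix a point $x_0$, an order $p\ge0$, a kernel $K$ and a bandwidth $h$, and put

$$U_i=(X_i-x_0)/h,\qquad W_i=K(U_i),\qquad \beta_j=m^{(j)}(x_0)/j!.$$

The fitted values $\hat Y_i$ come from the least squares regression of $Y_i$ on $1,X_i-x_0,\dots,(X_i-x_0)^p$ with weights $W_i$. With $\mathbf X$ the design matrix of this regression and $\mathbf W=\mathrm{diag}(W_i)$, let

$$S_n=\mathbf X^T\mathbf W\mathbf X,\qquad S_n^*=\mathbf X^T\mathbf W^2\mathbf X .$$

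The limits involve the moments $s_j=\int u^jK(u)\,du$ and $\nu_j=\int u^jK^2(u)\,du$, through

$$S=(s_{j+k})_{0\le j,k\le p},\qquad S^*=(\nu_{j+k})_{0\le j,k\le p},\qquad c=(s_{p+1},\dots,s_{2p+1})^T .$$

The subscript $00$ denotes the upper left entry of a matrix, and $\|\cdot\|$ is the Euclidean norm.

## 2 Extended Cross-Validation

Put

$$d_n=\mathrm{tr}\,\mathbf W-\mathrm{tr}(S_n^{-1}S_n^*),\qquad V_{n,0}=(S_n^{-1}S_n^*S_n^{-1})_{00}.$$

The statistic of Fan and Gijbels is

$$\mathrm{ECV}(x_0;h)=\hat\sigma^2(x_0)\{1+(p+1)V_{n,0}\},\qquad 
\hat\sigma^2(x_0)=\frac1{d_n}\sum_{i=1}^nW_i(Y_i-\hat Y_i)^2 .$$

We set it to zero if $S_n$ is singular or $d_n=0$. This event depends only on the design, and the proof shows that its probability tends to zero.

The 1993 report leaves most regularity conditions implicit. We use the following.

**(A)** The density $f$ is continuous at $x_0$, $f(x_0)>0$, and $m^{(p+1)}(x_0)$ exists.

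**(B)** The kernel is nonnegative, $s_0>0$, and $s_0$, $s_{2p+2}$, $\nu_0$, $\nu_{2p}$ are finite.

**(C)** At least one of the following holds:

- (i) $K$ has bounded support;
- (ii) $f(x)\{1+m^2(x)+\sigma^2(x)\}$ is bounded;
- (iii) $EY^2<\infty$, and $|u|^{2p+3}K(u)\to0$ as $|u|\to\infty$.

Under (B) the intermediate moments are finite as well. Moreover $S$ is positive definite, because $\int q^2K>0$ for every nonzero polynomial $q$ of degree at most $p$. We may therefore define

$$a_0=(S^{-1}S^*S^{-1})_{00},\qquad C_p=\frac{s_{2p+2}-c^TS^{-1}c}{s_0}.$$

**Theorem 1** (Fan and Gijbels, 1993). *Assume (A)–(C), and let $\sigma^2(\cdot)$ be constant near $x_0$. For every sequence $h=h_n$ with $h\to0$ and $nh\to\infty$,*

$$E\{\mathrm{ECV}(x_0;h)\mid\mathbb X\}
=\sigma^2(x_0)+C_p\beta_{p+1}^2h^{2p+2}+(p+1)a_0\frac{\sigma^2(x_0)}{nhf(x_0)}
+o_P\Big(h^{2p+2}+\frac1{nh}\Big).$$

The order $p$ may be even or odd, and $K$ need not be symmetric or continuous. Both kernels tabulated by Fan and Gijbels are covered: the Epanechnikov kernel by (i), and the Gaussian kernel by (ii) or (iii). Under (ii), any kernel satisfying (B) is allowed.

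**Remark 1.** Condition (C) cannot be dropped. Take $p=0$, $x_0=0$, $h=n^{-1/2}$, the Gaussian kernel, a standard Cauchy design and $m=0$. Let $\sigma^2(x)=1$ for $|x|\le1$ and $\sigma^2(x)=\exp(x^4)$ otherwise. Then $d_n\le n$ and

$$E\{\hat\sigma^2(0)\mid\mathbb X\}=d_n^{-1}\sum_i\Big(1-\frac{W_i}{\sum_kW_k}\Big)W_i\,\sigma^2(X_i).$$

With probability tending to one, the observation farthest from $0$ satisfies $X_i^2>n$. It has the smallest weight, so its term in the sum is at least $\frac12(2\pi)^{-1/2}\exp(n^2/2)$. Hence the conditional expectation of ECV tends to infinity in probability.

**Remark 2.** Avoiding rates also avoids two repairs that the 1993 argument would need. Its formula (6.1) gives the design moments a relative error $O_P(h)$, whereas the sampling error is of order $(nh)^{-1/2}$, which is larger when $nh^3\to0$. Its bound $O_P(h^{p+2})$ for the Taylor error requires more smoothness than (A). Neither point affects the truth of the theorem.

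## 3 Justification of the expansion

Throughout, $h\to0$, $nh\to\infty$, and $N=nhf(x_0)$.

### 3.1 Limits of kernel averages

**Lemma 1.** *Assume (A)–(C). Let $\phi(u)$ be $u^jK(u)$ with $0\le j\le2p+2$, or $u^jK^2(u)$ with $0\le j\le2p$. Let $\psi$ be measurable and continuous at $x_0$, with $|\psi|$ at most a constant times $1+m^2+\sigma^2$. Then*

$$\frac1N\sum_{i=1}^n\phi(U_i)\psi(X_i)\ \xrightarrow{P}\ \psi(x_0)\int\phi .$$

*Proof.* The characteristic function of $(nh)^{-1}\sum_i\phi(U_i)\psi(X_i)$ at $t$ is $(1+z_n/n)^n$, where

$$z_n=\int nh\Big[\exp\Big\{\frac{\mathrm i t\,\phi(u)\psi(x_0+hu)}{nh}\Big\}-1\Big]f(x_0+hu)\,du .$$

The integrand tends pointwise to $\mathrm it\,\phi(u)\psi(x_0)f(x_0)$. Since $|e^{\mathrm i\theta}-1|\le|\theta|$, its modulus is at most $|t\phi(u)|\,|\psi f|(x_0+hu)$.

Choose $\delta>0$ such that $\psi f$ is bounded on $[x_0-\delta,x_0+\delta]$. Dominated convergence applies to the range $|u|\le\delta/h$. The remaining range is negligible: it eventually contributes nothing under (i), and under (ii) and (iii) respectively it contributes at most

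$$|t|\,\sup|\psi f|\int_{|u|>\delta/h}|\phi|\ \to0,
\qquad\qquad
\frac{|t|}{\delta}\,E|\psi(X)|\sup_{|u|>\delta/h}|u\phi(u)|\ \to0 .$$

Thus $(1+z_n/n)^n\to\exp\{\mathrm it\,\psi(x_0)f(x_0)\int\phi\}$. This gives convergence in law to a constant, and hence convergence in probability. $\square$

### 3.2 Proof of Theorem 1

*The identity.* Define $b$ and $v$ by $b(x_0)=\beta_{p+1}$, $v(x_0)=0$ and

$$m(x)=\sum_{j=0}^p\beta_j(x-x_0)^j+b(x)(x-x_0)^{p+1},\qquad
|\sigma^2(x)-\sigma^2(x_0)|=v(x)(x-x_0)^{2p+2}.$$

By Taylor's theorem with Peano's remainder, $b$ is continuous at $x_0$, and by hypothesis $v$ vanishes near $x_0$. Outside any neighbourhood of $x_0$, the functions $|b|$ and $v$ are at most constant multiples of $1+|m|$ and $1+\sigma^2$. So Lemma 1 applies with $\psi=1$, $b$, $b^2$ and $v$.

Let $Z$ be the matrix and $g$ the vector with entries

$$Z_{ij}=W_i^{1/2}U_i^j\quad(0\le j\le p),\qquad g_i=W_i^{1/2}U_i^{p+1}b(X_i).$$

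The matrix $Z$ is $\mathbf W^{1/2}\mathbf X$ with column $j$ divided by $h^j$. This rescaling fixes column $0$ and the column space. Hence $d_n$ and $V_{n,0}$ are unchanged when $S_n$ and $S_n^*$ are replaced by $Z^TZ$ and $Z^T\mathbf WZ$.

Suppose that $Z^TZ$ is invertible and $d_n>0$, and let $Q=I-Z(Z^TZ)^{-1}Z^T$ be the residual projection. With $\mathbf y=(Y_i)$ and $\mathbf m=(m(X_i))$,

$$d_n\hat\sigma^2(x_0)=\|Q\mathbf W^{1/2}\mathbf y\|^2,\qquad d_n=\sum_iQ_{ii}W_i,\qquad Q\mathbf W^{1/2}\mathbf m=h^{p+1}Qg .$$

The last equality holds because $Q$ annihilates the polynomial part of $m$. Given the design, the $Y_i$ are independent with variances $\sigma^2(X_i)$, so

$$E\{\|Q\mathbf W^{1/2}\mathbf y\|^2\mid\mathbb X\}=h^{2p+2}\|Qg\|^2+\sum_iQ_{ii}W_i\sigma^2(X_i).$$

We obtain the exact formula

$$E\{\mathrm{ECV}(x_0;h)\mid\mathbb X\}
=\Big\{\sigma^2(x_0)+h^{2p+2}\,\frac{\|Qg\|^2+R}{d_n}\Big\}\{1+(p+1)V_{n,0}\},\tag{3.1}$$

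where $R=h^{-2p-2}\sum_iQ_{ii}W_i\{\sigma^2(X_i)-\sigma^2(x_0)\}$. For a kernel of bounded support, $R=0$ once $h$ is small. In general $0\le Q_{ii}\le1$ gives $|R|\le\sum_iW_iU_i^{2p+2}v(X_i)$.

*The limit.* Lemma 1, applied entry by entry, gives

$$\frac1N\big(Z^TZ,\ \ Z^T\mathbf WZ,\ \ Z^Tg,\ \ g^Tg,\ \ R\big)\ \xrightarrow{P}\ \big(S,\ \ S^*,\ \ \beta_{p+1}c,\ \ \beta_{p+1}^2s_{2p+2},\ \ 0\big).$$

Matrix inversion is continuous at $S$, and $N\to\infty$. Therefore

$$\begin{aligned}
d_n/N&=\big[(Z^TZ)_{00}-\mathrm{tr}\{(Z^TZ)^{-1}Z^T\mathbf WZ\}\big]/N&&\xrightarrow{P}\ s_0,\\
\|Qg\|^2/N&=\big[g^Tg-g^TZ(Z^TZ)^{-1}Z^Tg\big]/N&&\xrightarrow{P}\ s_0C_p\beta_{p+1}^2,\\
NV_{n,0}&=N\big[(Z^TZ)^{-1}Z^T\mathbf WZ(Z^TZ)^{-1}\big]_{00}&&\xrightarrow{P}\ a_0 .
\end{aligned}$$

In particular, $Z^TZ$ is invertible and $d_n>0$ with probability tending to one. The right-hand side of (3.1) is thus

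$$\Big[\sigma^2(x_0)+\{C_p\beta_{p+1}^2+o_P(1)\}h^{2p+2}\Big]\Big[1+\frac{(p+1)a_0+o_P(1)}{N}\Big].$$

Multiplying out gives the theorem, since $h^{2p+2}/N=o(h^{2p+2})$. $\square$
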